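# Dual Arcs and the Optimality of Extremals of Scalar Convex Multiple Integrals

Claude

*Autonomous unpublished manuscript*

## Introduction

In a convex problem of Lagrange on an interval, an absolutely continuous solution of the Hamiltonian condition with finite primal and dual cost is optimal, whatever the growth of the Lagrangian. We show that this principle can fail for $\int L(\nabla u)\,dz$, where $u$ is a real function of $n\ge2$ variables, even if $L$ is analytic and uniformly convex.

For finite, convex, superlinear $L$ and a bounded convex domain, we find the necessary and sufficient condition for the principle to hold. It concerns pairs of arcs, one of finite cost for $L$ and the other of finite cost for its conjugate. If both functions are doubling, the condition is
$$\int^\infty\frac{dr}{r\,s(r)}=\infty ,$$
where $s(r)$ measures the asymmetry of the set $\{L\le r\}$.

Gradient constraints and linear growth may also be admitted, provided that the effective domains of $L$ and its conjugate have interior points. The condition on arcs is then necessary and sufficient for a formula of integration by parts, and it remains sufficient for optimality.

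## 1. Extremals in One and in Several Variables

Let $\Omega$ be a nonempty, bounded, open, convex subset of $R^n$, with $n\ge2$. Let $L:R^n\to R\cup\{+\infty\}$ be lower semicontinuous, proper and convex, and let $H$ be its conjugate. Then
$$\xi\cdot\eta\le L(\xi)+H(\eta), \tag{1.1}$$
with equality exactly when $\eta\in\partial L(\xi)$. Both functions are finite everywhere if and only if $L$ is finite and superlinear, and in that case $H$ is superlinear too [2, Corollary 13.3.1].

Let $g:\Omega\times R\to R\cup\{+\infty\}$ be a normal convex integrand. This means that $g$ is Lebesgue–Borel measurable and that each $g(z,\cdot)$ is lower semicontinuous, proper and convex. Infinite values of $g$ represent state constraints. For $u\in W^{1,1}(\Omega)$ put
$$J(u)=\int_\Omega L(\nabla u)\,dz+\int_\Omega g(z,u)\,dz, \tag{1.2}$$
with $J(u)=+\infty$ unless both integrands have summable positive parts.

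We call $u$ *optimal* if $J(u)$ is finite and is the minimum of $J$ over $u+W^{1,1}_0(\Omega)$. We call $u$ an *extremal* if $J(u)$ is finite and there is a vector field $\sigma$ such that $\sigma$, $H(\sigma)$ and the distributional divergence of $\sigma$ are summable, and
$$\nabla u\in\partial H(\sigma),\qquad \operatorname{div}\sigma\in\partial g(z,u)\qquad\text{a.e.} \tag{1.3}$$
This is the Hamiltonian condition. If $g=0$ and $L$ is differentiable, the extremals are the weak solutions of $\operatorname{div}\nabla L(\nabla u)=0$ whose primal and dual energies are finite.

For one independent variable, Rockafellar [1, Theorem 2 and Corollary 1] proved that extremals are optimal even among arcs of bounded variation. He allowed state constraints in both the primal and the dual problem. Pennanen and Perkkiö [3] later weakened the regularity in time required by this theory. The argument in [1] rests on integration by parts for two arcs, each of which has finite cost in its own problem. Nothing is assumed about the cost of a reversed velocity, and a jump may be allowed in one direction and forbidden in the opposite one. Our question is how much of this freedom survives in several variables.

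Work on multiple integrals without growth conditions has concentrated on whether minimizers are extremals [4], [5], [6], [7]. The reverse implication is accessible by mollification if $L$ is even, or if $L(-\xi)\le C(1+|L(\xi)|)$, because (1.1) then bounds $|\xi\cdot\eta|$. Hypotheses of this kind are standard in Orlicz space theory [8] and for general monotone equations [9].

The results of Carozza, Kristensen and Passarelli di Napoli [6] and of Koch and Kristensen [7] assume no symmetry and are phrased as characterizations of minimizers. Theorem 3 below shows that the conditions displayed in [7, Theorem 1] are not sufficient in general. It does not affect their necessity. Nor does it concern the stronger inequality of [7, Definition 1.2], in which $u$ itself enters the test function.

Extremals that are not optimal are known for integrands depending on $z$, as a consequence of the Lavrentiev gaps of Zhikov [10] and of Balci, Diening and Surnachev [11]. For the $p$-Laplacian there are anomalous solutions of infinite energy [12]. We know of no earlier example with finite energies and a smooth convex integrand independent of $z$, and of no earlier exact criterion.

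A linear program, built on the saddle-point geometry of [10], shows what can happen. Let $n=2$, $r=|z_1|+|z_2|$ and $\Omega=\{r<1\}$. Let $L$ be the indicator function of the nonnegative quadrant, and let $u=(z_1+z_2)/r$. Where $z_1z_2>0$, put
$$\sigma=-\frac{1-r}{r^2}\,(|z_1|,|z_2|),\qquad \rho=\frac{\operatorname{sgn}z_1}{r},$$
and let both vanish elsewhere. The field $\sigma$ is tangent to the axes, and its fluxes into and out of the origin cancel, so $\operatorname{div}\sigma=\rho$. Also $\nabla u\ge0$, $\sigma\le0$ and $\sigma\cdot\nabla u=0$. Thus $u$ is an extremal for $g(z,u)=\rho(z)u$. Yet $J(u)=2$, while $z_1+z_2$ has the same boundary values and cost $1$. The flux crosses a jump of $u$ at a single point, which (1.3) does not detect.

To determine which integrands permit such behavior, we assume from now on:

**(S)** The origin is interior to the effective domains of $L$ and $H$.

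This is automatic if $L$ and $H$ are finite. If the two domains merely have interior points $\xi^0$ and $\eta^0$, as in the example, one obtains (S) by passing to $L(\xi^0+\xi)-\eta^0\cdot\xi$, $u-\xi^0\cdot z$ and $\sigma-\eta^0$.

The criterion is formulated in §2. Theorem 1 in §4 shows that it is equivalent to integration by parts. The main results on optimality are Theorems 2 and 3 in §5, and the integral test is Theorem 4 in §6.

We borrow three techniques: Lipschitz truncation [13], [14], staircase laminates [15], and the perturbation of a functional by a singular divergence-free field [10], [11]. The integral test is analogous to the sharp Orlicz conditions for Jacobians in [16], [17].

## 2. A Condition on Pairs of Arcs

Write $L^+$ and $H^+$ for the positive parts of $L$ and $H$, which are convex. By (S), both $L$ and $H$ are bounded near the origin, and hence both are bounded below by $\delta|\cdot|-C$ for some $\delta>0$.

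Given a finite measure space $(T,\mu)$, let $\mathcal K_L$ consist of the measurable $\xi:T\to R^n$ such that $L(\varepsilon\xi)$ is summable for some $\varepsilon>0$. Define $\mathcal K_H$ similarly. These are convex cones lying between $L^\infty$ and $L^1$, and they are stable under multiplication by bounded nonnegative measurable functions.

If $\xi$ is summable, $m>0$ and $\mu(E)\le m$, Jensen's inequality gives
$$m\,L^+\Big(\frac1m\int_E\xi\,d\mu\Big)\le\int_EL^+(\xi)\,d\mu+mL^+(0), \tag{2.1}$$
and likewise for $H$. For summable $\xi$ and $\sigma$, put
$$\langle E,F\rangle=\int_E\xi\,d\mu\cdot\int_F\sigma\,d\mu,\qquad \Lambda(m;\xi,\sigma)=\sup_{\mu(E),\,\mu(F)\le m}|\langle E,F\rangle| .$$

**Proposition 1.** *Let $\xi\in\mathcal K_L$ and $\sigma\in\mathcal K_H$. There is a nondecreasing function $\omega\ge0$, with $\omega(m)\to0$ as $m\downarrow0$, such that*
$$\langle E,F\rangle\le m\,\omega(m), \tag{2.2}$$
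$$\langle E,F\rangle\le\langle E',F'\rangle+2m\,\omega(m) \tag{2.3}$$
*whenever $\mu(E),\mu(F)\le m$, $E'\subset E$ and $F'\subset F$.*

*Proof.* After multiplying the fields by positive constants, we may suppose $L(\xi)$ and $H(\sigma)$ summable. By (1.1) and (2.1),
$$m^{-1}\langle E,F\rangle\le\int_EL^+(\xi)\,d\mu+\int_FH^+(\sigma)\,d\mu+m\big(L^+(0)+H^+(0)\big).$$
Absolute continuity of the integral yields (2.2). For (2.3), apply (2.2) to both terms on the right of
$$\langle E,F\rangle-\langle E',F'\rangle=\langle E\setminus E',F\rangle+\langle E',F\setminus F'\rangle. \qquad∎$$

By a pair of *dual arcs* we mean absolutely continuous functions $x,y:[0,1]\to R^n$ with
$$x(0)=y(0)=0,\qquad \int_0^1L(\dot x)\,dt<\infty,\qquad\int_0^1H(\dot y)\,dt<\infty .$$
Proposition 1, applied to $\dot x$ and $\dot y$, shows that $\limsup_{t\downarrow0}x(t)\cdot y(t)/t\le0$. Our criterion is that equality always holds:

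**(A)** Every pair of dual arcs satisfies $\displaystyle\limsup_{t\downarrow0}\frac{x(t)\cdot y(t)}{t}=0$.

This condition is symmetric in $L$ and $H$ and does not involve $\Omega$. It fails exactly when some pair of dual arcs satisfies, for some $c>0$,
$$x(t)\cdot y(t)\le-ct\quad\text{for all small }t. \tag{2.4}$$

**Proposition 2.** *Assume (A). On any finite measure space, if $\xi\in\mathcal K_L-\mathcal K_L$ and $\sigma\in\mathcal K_H$, then*
$$\liminf_{m\downarrow0}\ \Lambda(m;\xi,\sigma)/m=0 .$$

*Proof.* Write $\xi=\xi'-\xi''$ with $\xi',\xi''\in\mathcal K_L$. Place $\xi'$ and $\xi''$ on two disjoint copies of $T$, and place $\sigma$ on each copy. The old value of $\Lambda$ is at most twice the new one. We may therefore suppose $\xi\in\mathcal K_L$ and, after scaling, that $L(\xi)$ and $H(\sigma)$ are summable.

Suppose that $\Lambda(m;\xi,\sigma)>cm$ for all small $m$, where $c>0$. By (2.2), for all $j$ from some $j_0\ge1$ onward there are sets $E_j,F_j$ of measure at most $2^{-j}$ with
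$$\langle E_j,F_j\rangle<-c\,2^{-j}.$$
The sets $E_j^*=\bigcup_{i\ge j}E_i$ and $F_j^*=\bigcup_{i\ge j}F_i$ have measure at most $t_j=2^{1-j}$. Define
$$x(t_j)=\int_{E_j^*}\xi\,d\mu,\qquad y(t_j)=\int_{F_j^*}\sigma\,d\mu .$$
Interpolate linearly, put $x(0)=y(0)=0$, and keep both arcs constant on $[t_{j_0},1]$.

The sets $E_j^*\setminus E_{j+1}^*$ are disjoint and have measure at most $t_j-t_{j+1}$. Hence $x$ is absolutely continuous, and $L(\dot x)$ is summable by (2.1). The same reasoning applies to $y$ and $H$, so these are dual arcs.

By (2.3), $x(t_j)\cdot y(t_j)\le-ct_j/2+o(t_j)$. Applying (2.3) again, now to $\dot x$ and $\dot y$, we find for $t_j\le t\le2t_j$ that
$$x(t)\cdot y(t)\le x(t_j)\cdot y(t_j)+o(t)\le-ct/4+o(t).$$
This contradicts (A). ∎

## 3. An Affinely Invariant Truncation

The usual estimate for a Lipschitz truncation involves the lengths of the two fields separately. We need one that involves only their inner products, since $L$ may grow at unrelated rates in different directions. Below, $C$ denotes constants depending only on $n$.

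**Proposition 3.** *Let $w\in W_0^{1,1}(\Omega)$ be bounded, let $\sigma$ be a summable field, and let $m>0$. There are a set $G\subset\Omega$ with $|G|\le m$ and a Lipschitz function $w_m$ on $R^n$, vanishing outside $\Omega$, such that $|w_m|\le\|w\|_\infty$,*
$$w_m=w\quad\text{and}\quad\nabla w_m=\nabla w\quad\text{a.e. in }\Omega\setminus G,$$
*and*
$$\int_G|\sigma\cdot\nabla w_m|\,dz\le C\,\Lambda(m;\nabla w,\sigma)/m . \tag{3.1}$$

*Proof.* Extend $w$ by zero, and suppose $w\ne0$. Let $Z$ be the closed convex hull of the vectors $\pm m^{-1}\int_E\nabla w$ with $|E|\le m$. It is compact and symmetric. It has interior points, since otherwise some directional derivative of $w$ would vanish identically, forcing $w=0$.

A linear substitution $z=Sz'$ with $\det S=1$ replaces $\nabla w$ by $S^{T}\nabla w$. If we replace $\sigma$ by $S^{-1}\sigma$, it preserves measure, convexity and all the inner products in the statement. By John's ellipsoid theorem we may thus assume that, for some $\lambda>0$,
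$$\{|\zeta|\le\lambda\}\subset Z\subset\{|\zeta|\le\sqrt n\,\lambda\}. \tag{3.2}$$

Splitting a set according to the sign of each partial derivative, we obtain from the second inclusion that
$$\int_E|\nabla w|\le\kappa m\quad\text{if }|E|\le m,\qquad\text{where }\kappa=2n^{3/2}\lambda .$$
Consequently the set $\{|\nabla w|>\kappa\}$ has measure at most $m$, and the integral of $|\nabla w|$ over it is at most $\kappa m$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla w|$. Let $G$ consist of the points of $\Omega$ that are not Lebesgue points of $w$ or at which $\mathcal M>(1+5^n)\kappa$. The weak type inequality, applied to the restriction of $|\nabla w|$ to $\{|\nabla w|>\kappa\}$, gives $|G|\le m$.

At each Lebesgue point $z$, Poincaré's inequality on the balls $B(z,2^{-i}r)$ gives the standard estimate
$$\frac1{|B(z,r)|}\int_{B(z,r)}|w-w(z)|\le Cr\mathcal M(z)\qquad(r>0). \tag{3.3}$$
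For $z,z'\in\Omega\setminus G$, use (3.3) at both points with $r=2|z-z'|$. This gives $|w(z)-w(z')|\le C\lambda|z-z'|$. Next take $r=2\operatorname{dist}(z,\partial\Omega)$. By convexity a fixed fraction of $B(z,r)$ lies outside $\Omega$, where $w=0$. Hence $|w(z)|\le C\lambda\operatorname{dist}(z,\partial\Omega)$.

Thus $w$ is $C\lambda$-Lipschitz on $R^n\setminus G$. Extend it from this set with the same constant, and truncate at $\pm\|w\|_\infty$, to obtain $w_m$. The gradients agree almost everywhere on the set where the functions agree.

Finally, the first inclusion in (3.2) gives
$$\lambda\Big|\int_F\sigma_i\Big|\le\Lambda(m;\nabla w,\sigma)/m$$
for each component $\sigma_i$, whenever $|F|\le m$. Splitting $G$ according to the sign of $\sigma_i$, we get $\lambda\int_G|\sigma|\le2n\Lambda(m;\nabla w,\sigma)/m$. Since $|\nabla w_m|\le C\lambda$, this proves (3.1). ∎

## 4. Integration by Parts

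We next convert a pair of arcs violating (A) into a gradient and a divergence-free field. On $R^n\times R^n$ define
$$Q(\xi,\eta)=\xi\cdot\eta,\qquad \Gamma(\xi,\eta)=L^+(\xi)+H^+(\eta).$$
The first step turns the inequality (2.4) into exact identities, by moving along the two arcs alternately.

**Proposition 4.** *If (A) fails, there are a number $\gamma>0$, numbers $t_k>0$ with $t_{k+1}\le t_k/2$, and points $A_k,B_k$ interior to the effective domain of $\Gamma$, such that for $k\ge1$*
$$t_kA_k=t_{k+1}A_{k+1}+(t_k-t_{k+1})B_k, \tag{4.1}$$
$$Q(A_k)=-\gamma/t_k,\qquad Q(B_k)=0,\qquad Q(A_{k+1}-B_k)=0, \tag{4.2}$$
$$t_kA_k\to0,\qquad\sum_kt_k\Gamma(B_k)<\infty . \tag{4.3}$$

*Proof.* Take dual arcs satisfying (2.4), and let $\omega$ be given by Proposition 1 for $\dot x,\dot y$. Choose $t_1$ so small that (2.4) holds on $(0,t_1]$ and $\omega(t_1)\le c/8$. We shall set
$$(X_k,Y_k)=\begin{cases}(x(t_k),\,y(t_{k+1})),&k\text{ odd},\\ (x(t_{k+1}),\,y(t_k)),&k\text{ even}.\end{cases}$$
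Given $t_k$, the product $X_k\cdot Y_k$ depends continuously on $t_{k+1}$. It vanishes for $t_{k+1}=0$ and is at most $-ct_k$ for $t_{k+1}=t_k$. We can therefore choose $t_{k+1}\in(0,t_k)$ with
$$X_k\cdot Y_k=-ct_k/4 .$$
By (2.3),
$$-ct_k/4\le x(t_{k+1})\cdot y(t_{k+1})+2t_k\omega(t_k)\le-ct_{k+1}+ct_k/4 ,$$
so $t_{k+1}\le t_k/2$. Put
$$A_k=\frac{(X_k,Y_k)}{4t_k},\qquad B_k=\frac{(X_k-X_{k+1},\,Y_k-Y_{k+1})}{4(t_k-t_{k+1})} .$$
Then (4.1) holds, $t_kA_k\to0$, and $Q(A_k)=-\gamma/t_k$ with $\gamma=c/64$.

The numerator of $B_k$ is $(x(t_k)-x(t_{k+2}),\,0)$ for odd $k$, and $(0,\,y(t_k)-y(t_{k+2}))$ for even $k$. Hence $Q(B_k)=0$. With $\theta=t_{k+1}/t_k$, the quadratic form $Q$ satisfies
$$Q(A_k)=\theta Q(A_{k+1})+(1-\theta)Q(B_k)-\theta(1-\theta)Q(A_{k+1}-B_k).$$
Since $Q(A_k)=\theta Q(A_{k+1})$, the last equation of (4.2) follows.

By (2.1) with $m=t_k$, we have $\Gamma(4A_k)<\infty$. By (2.1) with $m=2(t_k-t_{k+1})\in[t_k,2t_k]$,
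$$t_k\Gamma(2B_k)\le\int_{t_{k+2}}^{t_k}\Gamma(\dot x,\dot y)\,dt+2t_k\Gamma(0).$$
The right sides have a finite sum, and $\Gamma(B_k)\le\Gamma(2B_k)+\Gamma(0)$. This proves (4.3). The effective domain of $\Gamma$ is convex, contains $4A_k$ and $2B_k$, and has the origin in its interior. So $A_k$ and $B_k$ are interior points. ∎

**Proposition 5.** *If (A) fails, there are a bounded $v\in W_0^{1,1}(\Omega)$ with $\nabla v\in\mathcal K_L$ and a field $\tau\in\mathcal K_H$ with the following properties. The field $\tau$ is a limit in $L^1$ of smooth divergence-free fields with compact support in $\Omega$. The product $\tau\cdot\nabla v$ is summable, and*
$$\int_\Omega\tau\cdot\nabla v\,dz>0 .$$

*Proof.* Take the data of Proposition 4, and fix $0<\delta<|Q(A_1)|\,|\Omega|$. We construct fields $V_k=A_1+(\nabla v_k,\tau_k)$, where $v_k$ and $\tau_k$ are smooth with compact support in $\Omega$ and $\operatorname{div}\tau_k=0$. Along with them we construct decreasing open sets $U_k$ such that
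$$V_k=A_k\ \text{ on }U_k,\qquad|U_k|\le(t_k/t_1)|\Omega| .$$
Start with $U_1=\Omega$, $v_1=0$ and $\tau_1=0$.

For the inductive step, write $\theta=t_{k+1}/t_k$ and $A_{k+1}-B_k=(a,b)$. Since $a\cdot b=0$ and $n\ge2$, there is a unit vector $\nu$ with $a=|a|\nu$ and $b\cdot\nu=0$.

Given a small $\varepsilon>0$, mollify a sawtooth to get a smooth function $h$ of period $1$ with $-\theta\le h'\le1-\theta$. We arrange that, in each period, $h'=1-\theta$ on an open interval of length $\theta-\varepsilon$, and $h'=-\theta$ on one of length $1-\theta-\varepsilon$. Choose $\chi\in C_c^\infty(U_k)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $U'$ satisfying $|U_k\setminus U'|<\varepsilon$. For large $N$, put $w(z)=N^{-1}\chi(z)h(N\nu\cdot z)$ and
$$v_{k+1}=v_k+|a|w,\qquad\tau_{k+1}=\tau_k+(\nu\cdot\nabla w)\,b-(b\cdot\nabla w)\,\nu .$$
Then $\operatorname{div}\tau_{k+1}=0$, and $V_{k+1}=V_k$ outside $U_k$. In $U_k$,
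$$V_{k+1}=A_k+\chi\,h'(N\nu\cdot z)\,(a,b)+O(1/N), \tag{4.4}$$
and the error term vanishes on $U'$.

The two families of intervals determine open subsets $U_{k+1}$ and $D_k$ of $U'$, on which $V_{k+1}$ equals $A_{k+1}$ and $B_k$ respectively. As $N\to\infty$, their measures tend to $(\theta-\varepsilon)|U'|$ and $(1-\theta-\varepsilon)|U'|$. Let $R_k$ be the rest of $U_k$.

For large $N$, the values (4.4) lie in a fixed neighborhood of the segment $[B_k,A_{k+1}]$ on which $\Gamma+|Q|$ is bounded. Taking first $\varepsilon$ small and then $N$ large, we obtain
$$|U_{k+1}|\le\theta|U_k|,\qquad|v_{k+1}-v_k|\le2^{-k},\qquad\int_{R_k}(\Gamma+|Q|)(V_{k+1})\le2^{-k}\delta .$$
This completes the step.

Outside the null set $\bigcap U_k$, the sequence $V_k(z)$ is eventually constant. Its limit $V$ satisfies
$$\int_\Omega\Gamma(V)\le\delta+\frac{|\Omega|}{t_1}\sum_kt_k\Gamma(B_k)<\infty,\qquad\int_\Omega|Q(V)|\le\delta .$$
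In particular $V$ is summable, and by (4.3)
$$\|V_k-V\|_1\le|A_k|\,|U_k|+\int_{U_k}|V|\to0 .$$
Hence $v_k\to v$ uniformly and in $W^{1,1}_0(\Omega)$, $\tau_k\to\tau$ in $L^1$, and $V=A_1+(\nabla v,\tau)$. Since the two cones contain the constants, $\nabla v\in\mathcal K_L$ and $\tau\in\mathcal K_H$.

Both $\nabla v$ and $\tau$ have integral zero. Expanding $Q(V)$, we conclude that $\tau\cdot\nabla v$ is summable and
$$\int_\Omega\tau\cdot\nabla v=\int_\Omega Q(V)-Q(A_1)|\Omega|\ge|Q(A_1)|\,|\Omega|-\delta>0 .\qquad∎$$

The next theorem takes the place that Proposition 1 of [1] has in the theory for arcs.

**Theorem 1.** *Under (S), condition (A) is necessary and sufficient for the following assertion.*

*Let $w\in W_0^{1,1}(\Omega)$ be bounded, with $\nabla w\in\mathcal K_L-\mathcal K_L$. Let $\sigma\in\mathcal K_H$ have summable divergence, and suppose $(\sigma\cdot\nabla w)^+$ is summable. Then $\sigma\cdot\nabla w$ is summable and*
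$$\int_\Omega(\sigma\cdot\nabla w+w\operatorname{div}\sigma)\,dz=0 . \tag{4.5}$$

*Proof.* Necessity follows from Proposition 5.

For sufficiency, note first that (4.5) holds when $w$ is Lipschitz and vanishes outside $\Omega$. Indeed, it holds by mollification for the compactly supported functions $(|w|-\varepsilon)^+\operatorname{sgn}w$, and we may let $\varepsilon\downarrow0$ by dominated convergence.

In the general case, Proposition 2 gives a sequence $m\downarrow0$ along which $\Lambda(m;\nabla w,\sigma)/m\to0$. Let $w_m$ and $G_m$ be supplied by Proposition 3. Then
$$\int_{\Omega\setminus G_m}\sigma\cdot\nabla w=-\int_\Omega w_m\operatorname{div}\sigma-\int_{G_m}\sigma\cdot\nabla w_m\ \longrightarrow\ -\int_\Omega w\operatorname{div}\sigma .$$
Since the positive part of $\sigma\cdot\nabla w$ is summable and $|G_m|\to0$, Fatou's lemma shows that the negative part is summable too. The left side therefore tends to $\int_\Omega\sigma\cdot\nabla w$. ∎

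## 5. Optimality of Extremals

**Theorem 2.** *Assume (S) and (A). Then, for every normal convex integrand $g$, every extremal is optimal.*

*Proof.* Let $u$ be an extremal with field $\sigma$, and put $\rho=\operatorname{div}\sigma$. Let $v=u+w$, where $w\in W_0^{1,1}(\Omega)$ and $J(v)<+\infty$. By (1.3),
$$\sigma\cdot\nabla w\le L(\nabla v)-L(\nabla u),\qquad\rho w\le g(z,v)-g(z,u). \tag{5.1}$$
Thus $(\sigma\cdot\nabla w)^+$ and $(\rho w)^+$ are summable.

Let $w_k$ be $w$ truncated at $\pm k$, and let $\Omega_k=\{|w|<k\}$. Then
$$\nabla w_k=1_{\Omega_k}\nabla v-1_{\Omega_k}\nabla u\in\mathcal K_L-\mathcal K_L .$$
Theorem 1 applies to $w_k$ and gives
$$\int_{\Omega_k}(\sigma\cdot\nabla w+\rho w)=-\int_{\Omega\setminus\Omega_k}\rho w_k\ge-\int_{\Omega\setminus\Omega_k}(\rho w)^+ .$$
The last expression tends to zero. The sum of the right sides in (5.1) has a summable positive part, so its integral over $\Omega_k$ tends to $J(v)-J(u)$. Hence $J(v)\ge J(u)$. ∎

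The fields in Proposition 5 need not satisfy the Hamiltonian condition. To obtain fields that do, we subtract from $L$ a divergence-free linear term. This leaves the Euler equation unchanged, but it will change the minimizer.

**Proposition 6.** *Let $L$ and $H$ be finite, let $g=0$, and let $\ell$ be affine. Let $\pi$ be a summable field such that $H(2\pi)$ is summable and $\int_\Omega\pi\cdot\nabla\varphi=0$ for all Lipschitz $\varphi$. Then*
$$\Phi(u)=\int_\Omega\big[L(\nabla u)-\pi\cdot\nabla u\big]\,dz$$
*attains its minimum over $\ell+W_0^{1,1}(\Omega)$, and each minimizer is an extremal for $J$.*

*Proof.* Put $f(z,\xi)=L(\xi)-\pi(z)\cdot\xi$. By (1.1),
$$f(z,\xi)\ge\tfrac12L(\xi)-\tfrac12H(2\pi(z)).$$
Thus $\Phi$ is well defined, convex and, by Fatou's lemma, lower semicontinuous. It is finite at $\ell$. Since $L$ is superlinear, the sublevel sets of $\Phi$ in $\ell+W_0^{1,1}(\Omega)$ are weakly compact. So a minimizer $u$ exists, and for any minimizer both $f(z,\nabla u)$ and $L(\nabla u)$ are summable.

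Let $\Sigma$ be the convex set of measurable selections $\sigma$ of $\partial L(\nabla u)$ for which $H(\sigma)$ is summable. For $\varphi\in\ell+C_c^\infty(\Omega)$, put
$$\Psi(\sigma,\varphi)=\int_\Omega\big[\sigma\cdot\nabla\varphi-H(\sigma)\big]\,dz .$$
Because $H$ is superlinear, each superlevel set of $\Psi(\cdot,\varphi)$ in $\Sigma$ is convex, closed in $L^1$ and uniformly integrable. It is therefore weakly compact. We claim that
$$\text{for each }\varphi\text{ there is }\sigma\in\Sigma\text{ with }\Psi(\sigma,\varphi)\ge\Phi(u). \tag{5.2}$$

The quotients
$$\varepsilon^{-1}\big[f(z,\nabla u+\varepsilon(\nabla\varphi-\nabla u))-f(z,\nabla u)\big],\qquad0<\varepsilon\le1,$$
have nonnegative integrals. They are bounded above by the summable function $f(z,\nabla\varphi)-f(z,\nabla u)$. As $\varepsilon\downarrow0$ they decrease to
$$q=\max\{(\eta-\pi)\cdot(\nabla\varphi-\nabla u):\ \eta\in\partial L(\nabla u)\}.$$
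So $q$ is summable and $\int q\ge0$. Choose a measurable $\sigma$ attaining the maximum [18, Chapter 14]. Equality in (1.1) gives
$$q=\sigma\cdot\nabla\varphi-H(\sigma)-\pi\cdot\nabla\varphi-f(z,\nabla u).$$
Hence $\sigma\cdot\nabla\varphi-H(\sigma)$ is summable, with integral at least $\Phi(u)$. Since $\nabla\varphi$ is bounded and $H$ is superlinear, $\sigma\in\Sigma$. This proves (5.2).

We now show that one $\sigma$ serves for all $\varphi$. By compactness it suffices to treat finitely many functions $\varphi_1,\dots,\varphi_k$. The set
$$\{r\in R^k:\ \text{for some }\sigma\in\Sigma,\ r_i\le\Psi(\sigma,\varphi_i)\text{ for all }i\}$$
is nonempty and convex, and the same compactness shows that it is closed. Suppose it omits the point $(\Phi(u),\dots,\Phi(u))$. A strictly separating linear functional has nonnegative coefficients, which we may normalize to have sum $1$. Since $\Psi$ is affine in $\varphi$, the corresponding convex combination of the $\varphi_i$ contradicts (5.2).

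Thus some $\sigma\in\Sigma$ satisfies $\Psi(\sigma,\ell+t\psi)\ge\Phi(u)$ for all real $t$ and all $\psi\in C_c^\infty(\Omega)$. It follows that $\operatorname{div}\sigma=0$, so $u$ is an extremal. ∎

**Theorem 3.** *Let $L$ and $H$ be finite, let $g=0$, and suppose (A) fails. Let $\xi$ be any point where $L$ is differentiable, and put $\ell(z)=\xi\cdot z$. Then $\ell+W_0^{1,1}(\Omega)$ contains extremals $u_j$ with*
$$J(u_j)>J(\ell),\qquad J(u_j)\to J(\ell).$$
*In particular it contains infinitely many extremals that are not optimal.*

*Proof.* Put $\eta=\nabla L(\xi)$. For $u\in\ell+W_0^{1,1}(\Omega)$,
$$J(u)-J(\ell)=\int_\Omega\big[L(\nabla u)-L(\xi)-\eta\cdot(\nabla u-\xi)\big]\ge0 .$$
Equality requires $\nabla u\in\partial H(\eta)$ a.e., and this set is bounded because $H$ is finite. So every optimal $u$ in this class has a bounded gradient.

Take $v$ and $\tau$ from Proposition 5. The approximation property of $\tau$ shows that $\int\tau\cdot\nabla u=0$ whenever $\nabla u$ is bounded. Choose $\lambda_0>0$ such that $H(\lambda_0\tau)$ is summable. For $0<\lambda\le\lambda_0/2$, Proposition 6 applies with $\pi=\lambda\tau$. Denote the functional by $\Phi_\lambda$ and a minimizer by $u_\lambda$. Each $u_\lambda$ is an extremal.

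If $\nabla u$ is bounded, then $\Phi_\lambda(u)=J(u)\ge J(\ell)$. On the other hand,
$$L(\xi+\varepsilon\nabla v)\le\tfrac12L(2\xi)+\tfrac12L(2\varepsilon\nabla v)$$
is summable for small $\varepsilon>0$. Monotone convergence gives
$$\lim_{\varepsilon\downarrow0}\frac{\Phi_\lambda(\ell+\varepsilon v)-J(\ell)}{\varepsilon}=\int_\Omega\eta\cdot\nabla v-\lambda\int_\Omega\tau\cdot\nabla v=-\lambda\int_\Omega\tau\cdot\nabla v<0 .$$
Hence $\Phi_\lambda(u_\lambda)<J(\ell)$. The gradient of $u_\lambda$ is therefore unbounded, and so $J(u_\lambda)>J(\ell)$.

Finally, (1.1) yields
$$\Big(1-\frac\lambda{\lambda_0}\Big)J(u_\lambda)-\frac\lambda{\lambda_0}\int_\Omega H(\lambda_0\tau)\le\Phi_\lambda(u_\lambda)<J(\ell).$$
Thus $J(u_\lambda)\to J(\ell)$ as $\lambda\downarrow0$. ∎

A finite convex function is differentiable almost everywhere, so Theorems 2 and 3 give the characterization announced in the introduction.

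**Corollary 1.** *If $L$ is finite, convex and superlinear, the following are equivalent:*

(a) *condition (A) holds;*

(b) *for $g=0$, every extremal is optimal;*

(c) *for every normal convex integrand $g$, every extremal is optimal.*

When $L$ or $H$ takes the value $+\infty$, we have not proved that (b) or (c) implies (a). In that generality, the equivalence we establish is Theorem 1.

## 6. Jumps, Asymmetry and an Integral Test

In [1], a jump $e$ is priced by the recession function
$$r_L(e)=\sup\{e\cdot\eta:\ H(\eta)<\infty\}.$$
Jumps that are allowed in only one direction are incompatible with (A).

**Proposition 7.** *Assume (S). If $r_L(e)<+\infty$ and $r_L(-e)=+\infty$ for some $e$, then (A) fails. The same holds with $H$ in place of $L$.*

*Proof.* Choose $\eta_k$ with $H(\eta_k)<\infty$ such that the numbers $-e\cdot\eta_k$ are positive and increase to $\infty$. Choose $1=t_1>t_2>\cdots\to0$ with $\sum t_kH^+(\eta_k)<\infty$. Define $y$ by $y(0)=0$ and $\dot y=\eta_k$ on $(t_{k+1},t_k)$.

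The function $\beta(t)=-e\cdot y(t)/t$ is positive, nonincreasing and locally Lipschitz on $(0,1]$, and it tends to $\infty$ at $0$. Hence $x(t)=e/\beta(t)$, with $x(0)=0$, is absolutely continuous, and $\dot x$ is a nonnegative multiple of $e$. Since $L(\lambda e)\le L(0)+\lambda r_L(e)$ for $\lambda\ge0$, the arcs are dual. They satisfy $x(t)\cdot y(t)=-t$. The last assertion follows by symmetry. ∎

We now measure asymmetry quantitatively. For $r\ge r_0=1+2|L(0)|+2|H(0)|$, the set $K_r=\{L\le r\}$ is a compact convex neighborhood of the origin. Define
$$s(r)=\min\{s>0:\ -K_r\subset sK_r\}\ \ge1 .$$
We call $L$ *doubling* if $L^+(2\xi)\le C(1+L^+(\xi))$ for some constant $C$ and all $\xi$. Under (S), a doubling function is finite. In this section constants may depend on $L$.

**Theorem 4.** *Assume (S).*

(a) *If $s$ is bounded, then (A) holds.*

(b) *If (A) holds, then*
$$\int_{r_0}^\infty\frac{dr}{r\,s(r)}=\infty . \tag{6.1}$$

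(c) *If $L$ and $H$ are doubling, then (6.1) implies (A).*

*Proof.* We begin with three facts about $s$. First, convexity gives
$$K_r\subset K_{r'}\subset\frac{r'-L(0)}{r-L(0)}\,K_r\qquad(r_0\le r\le r').$$
So $s$ is continuous, and $s(r)/3\le s(r')\le3s(r)$ when $r\le r'\le2r$.

Second, applying (1.1) to $-\xi/s(r)$ gives
$$-\xi\cdot\eta\le2rs(r)\quad\text{if }L(\xi)\le r\text{ and }H(\eta)\le r. \tag{6.2}$$

Third, there exist $\xi$ and $\eta$ with
$$L(\xi)\le r,\qquad H(\eta)\le r,\qquad-\xi\cdot\eta=rs(r)/2 . \tag{6.3}$$
To see this, use the bipolar theorem to find $\xi\in K_r$ and $\eta$ such that $-\xi\cdot\eta=rs(r)/2$ and $\zeta\cdot\eta\le r/2$ for all $\zeta\in K_r$. For $\zeta\in K_r$ we have
$$\zeta\cdot\eta-L(\zeta)\le r/2+H(0)\le r .$$
If $\zeta\notin K_r$, let $\beta>1$ be its gauge with respect to $K_r$. By convexity $L(\zeta)\ge L(0)+\beta(r-L(0))\ge L(0)+\beta r/2$, so
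$$\zeta\cdot\eta-L(\zeta)\le-L(0)\le r .$$
Thus $H(\eta)\le r$.

(a) For dual arcs, let $e(t)=\max\{r_0,\,L(x(t)/t),\,H(y(t)/t)\}$. By (2.1), $te(t)\to0$ as $t\downarrow0$. By (6.2), $-x(t)\cdot y(t)/t\le2te(t)\sup s$. This excludes (2.4).

(b) Suppose the integral converges, so that $\sum_k1/s(2^k)<\infty$, the sum being over $2^k\ge r_0$. Put $m_k=1/(2^ks(2^k))$. Then $m_k\to0$ and $m_{k+1}\ge m_k/6$.

Take disjoint intervals $I_k$ of lengths $m_k$. On $I_k$, let the fields $\xi$ and $\sigma$ have the constant values given by (6.3) for $r=2^k$. Since $\sum2^km_k<\infty$, both $L(\xi)$ and $H(\sigma)$ are summable on $\bigcup I_k$. Moreover $\langle I_k,I_k\rangle=-m_k/2$.

For small $m$, the first $k$ with $m_k\le m$ satisfies $m_k\ge m/6$. Hence $\Lambda(m;\xi,\sigma)\ge m/12$, and (A) fails by Proposition 2.

(c) We first derive a Hardy inequality. Since $H$ is doubling and bounded below, $H(2\eta)\le DH(\eta)+C$ for some $D>2$. Taking conjugates and putting $\vartheta=2/D<1$, we get
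$$L^+(\vartheta\xi)\le(\vartheta/2)L^+(\xi)+C .$$
Define $p>1$ by $\vartheta^p=\vartheta/2$. Iteration and convexity give
$$L^+(\lambda\xi)\le C\big(\lambda^pL^+(\xi)+1\big)\qquad(0\le\lambda\le1). \tag{6.4}$$

Let $x,y$ be dual arcs. Then
$$\frac{x(t)}{2t}=\int_0^1\sqrt\theta\,\dot x(\theta t)\,\frac{d\theta}{2\sqrt\theta},$$
and $d\theta/(2\sqrt\theta)$ is a probability measure. Jensen's inequality, (6.4) and integration in $t$ yield
$$\int_0^1L^+\Big(\frac{x(t)}{2t}\Big)dt\le C+C\int_0^1\theta^{(p-3)/2}\,d\theta\int_0^1L^+(\dot x)\,dt<\infty .$$
The same holds for $H$ and $y$, because $L$ is doubling. Therefore the function
$$e(t)=\max\{L^+(x(t)/2t),\ H^+(y(t)/2t)\}$$
is summable.

Suppose (2.4) holds. If $t$ is small and $e(t)\le r$, where $r\ge r_0$, then (6.2) gives $c/(4t)\le2rs(r)$. For large $r$, the set $\{e>r\}$ thus contains the interval $\big(0,\,c/(8rs(r))\big)$. Since
$$\int_0^\infty|\{e>r\}|\,dr=\int_0^1e\,dt<\infty,$$
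this contradicts (6.1). ∎

**Corollary 2.** *If $L$ and $H$ are finite and doubling, then every extremal of $\int_\Omega L(\nabla u)\,dz$ is optimal if and only if (6.1) holds.*

We close with four examples. In them $\xi_1$ is the first coordinate of $\xi$, and $e_1$ is the first coordinate vector.

**Example 1.** Let $L(\xi)=\frac12|\xi|^2+\exp\xi_1$, which is analytic and uniformly convex. For large $r$, the set $K_r$ contains $-\sqrt r\,e_1$ and lies in $\{\xi_1\le\log r\}$. So $s(r)\ge\sqrt r/\log r$, and (6.1) fails. By Theorems 4(b) and 3, the equation
$$\Delta u+\partial_1\exp(\partial_1u)=0$$
has infinitely many weak solutions $u\in W_0^{1,2}(\Omega)$ for which $(1+|\partial_1u|)\exp(\partial_1u)$ is summable. Only $u=0$ is optimal.

**Example 2.** Let $L(\xi)=|\xi|^p+(\xi_1^+)^q$ with $1<p<q$. Then $s(r)\ge r^{1/p-1/q}$. Every affine boundary datum therefore admits infinitely many extremals that are not optimal, however close $q$ is to $p$.

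**Example 3.** For $\alpha>0$, let
$$L(\xi)=|\xi|^2+(\xi_1^+)^2\log^\alpha(1+\xi_1^+).$$
This function is convex and doubling. It satisfies $L(2\xi)\ge4L(\xi)$, so $H(2\eta)\le4H(\eta)$. Let $a(r)>0$ solve $a^2(1+\log^\alpha(1+a))=r$. The set $K_r$ lies between the balls of radii $a(r)$ and $\sqrt r$, and it meets the first axis in $[-\sqrt r,\,a(r)]$. Hence $s(r)=\sqrt r/a(r)$, which is comparable to $(\log r)^{\alpha/2}$ for large $r$. All extremals are optimal if and only if $\alpha\le2$. In particular, optimality can hold although the asymmetry is unbounded.

**Example 4.** Let $L(\xi)=|\xi|+\xi_1^+\log(1+\xi_1^+)$. Here $s(r)\le C\log r$ for large $r$, so (6.1) holds. But $r_L(-e_1)=1$ and $r_L(e_1)=+\infty$, so (A) fails by Proposition 7. Thus the doubling hypothesis cannot be omitted from Theorem 4(c), and for general integrands the integral test does not replace the condition on arcs.
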